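# A direct proof of root-$n$ normality for the index in adaptive varying-coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lu, Tjøstheim and Yao (2007) state that the global profile least squares estimator of the index in an adaptive varying-coefficient model is asymptotically normal for $\beta$-mixing data. Their argument treats the trimming weight as constant in the index, and we show that the statement is false without this convention. We give a short proof of the corrected theorem, both for their criterion with the offending term removed and for a computable version of it. Their moment, mixing and bandwidth conditions suffice, together with identifiability and Lipschitz conditions that we make explicit. The asymptotic bias is zero, and the covariance is a long-run covariance. The proof expands the criterion rather than its gradient. It needs no derivative of the kernel estimator, no entropy bound for smooth functions and no empirical process central limit theorem.

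*Key words and phrases:* Asymptotic normality, $\beta$-mixing, index parameter, profile least squares, summation by parts, trimming.

## 1. Introduction

In its identifiable form, the adaptive varying-coefficient model of Fan, Yao and Cai (2003) is

$$Y_t=\mathbb X_t^\top g(\alpha_0^\top X_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_t)=0. \tag{1.1}$$

Here $\xi_t=(X_t,Y_t)$ is strictly stationary, $X_t\in\mathbb R^d$ with $d\ge2$, and $\mathbb X_t=(1,X_{t,1},\dots,X_{t,d-1})^\top$. The unit vector $\alpha_0$ and the function $g:\mathbb R\to\mathbb R^d$ are unknown.

The main result of Lu, Tjøstheim and Yao (2007), hereafter LTY, is their Theorem 3.2. It asserts root-$n$ normality of the global minimiser of a profile local linear criterion, for bandwidths $h$ between roughly $n^{-1/3}$ and $n^{-1/4}$. The proof rests on two general lemmas, whose eleven conditions are checked in a seventeen-page supplement. It uses uniform rates for the derivatives of the kernel estimator, the entropy of a class of smooth functions, the invariance principle of Doukhan, Massart and Rio (1995), and two specialised moment inequalities.

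The statement needs a correction. Its trimming weight moves with the index, and the supplement ignores this by putting $dw(z)/dz=0$. The Appendix gives a Gaussian example in which all the printed hypotheses hold but the estimator is inconsistent. We therefore prove the theorem with the noise term caused by the moving weight removed, and also for a computable estimator in which that term cancels. We keep the global minimisation and the full range of moments, mixing rates and bandwidths. Remarks 2 and 3 list the other differences from the printed statement.

Our proof uses a single submultiplicative norm, the Lipschitz norm at scale $h$. In this norm centred kernel averages have size $a$, which is slightly larger than $(nh)^{-1/2}$. By summation by parts, the centred empirical measure has the same size $a$ in the dual norm. The bandwidth condition gives $a^3=o(1/n)$, so every term with three small factors can be discarded at once. What remains is a parametric least squares criterion, a squared bias, one linear form and one quadratic form.

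Splitting the criterion into a parametric part and a part nearly free of the index goes back to Härdle, Hall and Ichimura (1993). Xia and Li (1999) applied it to (1.1) in a shrinking neighbourhood of $\alpha_0$. Closest to our approach are the expansions of Sherman (1994), Delecroix, Hristache and Patilea (2006) and Hristache, Li and Patilea (2016), for single-index models with independent data. The last paper assumes $nh^4\to\infty$, and points out that index-dependent trimming needs an extra condition for consistency. Ichimura and Lee (2010) give a general theory of profile M-estimators. Retaining the quadratic term is familiar from small-bandwidth asymptotics (Cattaneo and Jansson (2018)), and comparing $\beta$-mixing U-statistics with independent ones goes back to Yoshihara (1976). We know of no later proof that covers the setting of LTY.

Section 2 defines the estimators and Section 3 states the results. Section 4 proves two lemmas from classical inequalities, and Section 5 proves the theorems.

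## 2. Estimation Procedure

Let $\mathbb B$ be a compact subset of the unit sphere with $\alpha_0$ in its relative interior. Put $I=[-L,L]$, $w_\alpha=1\{\alpha^\top X\in I\}$, $w_0=w_{\alpha_0}$, $Z=\alpha^\top X$ and $Z^o=\alpha_0^\top X$. We write $P_n$ for the average over $\xi_1,\dots,\xi_n$, and $P$ for integration against the law of $\xi_1$, with any estimated function held fixed.

As in LTY, $\hat g(z,\alpha)$ is the first component of the pair $(g,c)$ that minimises

$$P_n\big[\{Y-\mathbb X^\top g-(Z-z)\mathbb X^\top c\}^2K_h(Z-z)\,w_\alpha\big],\qquad K_h=h^{-1}K(\cdot/h).$$

With $e_\alpha=Y-\mathbb X^\top\hat g(Z,\alpha)$, their estimator minimises $R_n(\alpha)=P_n[w_\alpha e_\alpha^2]$ over $\mathbb B$. Write

$$R_n(\alpha)=P_n[w_\alpha\varepsilon^2]+Q_n(\alpha,\alpha),\qquad Q_n(\alpha,\beta)=P_n\big[w_\alpha w_\beta(e_\alpha^2-\varepsilon^2)\big]. \tag{2.1}$$

The term $P_n[w_\alpha\varepsilon^2]$ rewards directions that trim away many observations. The convention $dw/dz=0$ treats it as a constant, which leads to

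$$\hat\alpha_1=\arg\min_{\alpha\in\mathbb B}Q_n(\alpha,\alpha).$$

This involves the unobserved errors. They cancel if two directions are compared on the observations that both retain, so we also consider the computable estimator

$$\hat\alpha_2=\arg\min_{\alpha\in\mathbb B}\sup_{\beta\in\mathbb B}\Delta_n(\alpha,\beta),\qquad \Delta_n(\alpha,\beta)=P_n\big[w_\alpha w_\beta(e_\alpha^2-e_\beta^2)\big].$$

Note that $\Delta_n(\alpha,\beta)=Q_n(\alpha,\beta)-Q_n(\beta,\alpha)$. Min–max rules over pairwise comparisons are a known device; see Audibert and Catoni (2011). For a weight free of $\alpha$, both $\hat\alpha_1$ and $\hat\alpha_2$ reduce to the minimiser of $R_n$. All minima need only be attained to within $o_P(1/n)$.

## 3. Main Results

### 3.1. Regularity conditions and notation

Let $f(z,\alpha)$ be the density of $\alpha^\top X$, let $N=1+|X|+|Y|+|\varepsilon|$, and put

$$\begin{aligned}
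\Lambda(z,\alpha)&=f(z,\alpha)\,E(\mathbb X\mathbb X^\top\mid\alpha^\top X=z),\\
g_0(z,\alpha)&=\{E(\mathbb X\mathbb X^\top\mid\alpha^\top X=z)\}^{-1}E(\mathbb XY\mid\alpha^\top X=z),\\
D(\alpha,\beta)&=E\big[w_\alpha w_\beta\{Y-\varepsilon-\mathbb X^\top g_0(\alpha^\top X,\alpha)\}^2\big],\\
J&=w_0\,\nabla_\alpha\{\mathbb X^\top g_0(\alpha^\top X,\alpha)\}\big|_{\alpha=\alpha_0},\qquad \Gamma_0=E(JJ^\top).
\end{aligned}$$

Then $g_0(\cdot,\alpha_0)=g$, and $\Gamma_0$ is the matrix of that name in LTY. We assume the following.

**(A1)** The densities of $\alpha^\top X_t$, $\alpha\in\mathbb B$, and of $(Z_i^o,Z_t^o)$, $i\ne t$, have a common bound.

**(A2)** $EN^{6r}<\infty$ for an integer $r>3d$.

**(A3)** $\Lambda$ is positive definite on $I\times\mathbb B$.

**(A4)** The derivatives $\partial_zg_0$, $\partial_z^2g_0$ and $\partial_\alpha g_0$ are continuous on a neighbourhood of $I\times\mathbb B$.

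**(A5)** The $\beta$-mixing coefficients of $\{\xi_t\}$ satisfy $\beta_{\rm mix}(k)=O(k^{-b})$ for some $b>2r$.

**(A6)** $K$ is a symmetric density with bounded support, which we scale to lie in $[-1,1]$.

**(A7)** $nh^4=O(1)$ and $nh^{3+3d/r}\to\infty$.

**(B1)** $K$ is Lipschitz on $\mathbb R$, and $\Lambda$ is Lipschitz on $I\times\mathbb B$.

**(B2)** $\Gamma_0$ has rank $d-1$, and $D(\alpha,\alpha)>0$ for $\alpha\ne\alpha_0$.

**Remark 1.** Conditions (A1)–(A7) are contained in the hypotheses of LTY's Theorem 3.2. In particular, their condition (C5) forces $b>2r$.

**Remark 2.** Conditions (B1) and (B2) are not in their list. Condition (B2) supplies the separation and invertibility needed in condition (ii) of their Lemmas 4.1 and 4.2, which the supplement takes as evident. The Appendix shows that it does not follow from the other conditions. LTY assume $K$ Lipschitz on its support, but use the property on the whole line. They list no smoothness of $\Lambda$, although their Lemma A.1 assigns a bias $O(h^2)$ to a kernel estimate of it. We do not know whether (B1) can be dropped.

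### 3.2. Asymptotic properties

Throughout, $\delta=\alpha-\alpha_0$ and $a=(nh^{1+2/r})^{-1/2}$. For a constant $A$, put $\mathbb B_n=\{\alpha\in\mathbb B:|\delta|\le Aa\}$.

**Theorem 3.1.** *Assume* (A1)–(A7) *and* (B1). *Uniformly in $\alpha,\beta\in\mathbb B$,*

$$Q_n(\alpha,\beta)=D(\alpha,\beta)+O_P(a|\delta|+a^2). \tag{3.1}$$

*For every $A$, uniformly in $\alpha,\beta\in\mathbb B_n$, and with $s=|\alpha-\alpha_0|+|\beta-\alpha_0|+n^{-1/2}$,*

$$Q_n(\alpha,\beta)-Q_n(\alpha_0,\alpha_0)=\delta^\top\Gamma_0\delta-2\delta^\top P_n[\varepsilon J]+o_P(s^2). \tag{3.2}$$

**Theorem 3.2.** *Assume* (A1)–(A7), (B1) *and* (B2). *Let $\Gamma_0^+$ be the Moore–Penrose inverse of $\Gamma_0$, and let $V=\sum_{k\in\mathbb Z}E(\varepsilon_0\varepsilon_kJ_0J_k^\top)$. Then*

$$\sqrt n(\hat\alpha_1-\alpha_0)=\Gamma_0^+\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_tJ_t+o_P(1)\ \xrightarrow{D}\ \mathcal N(0,\Gamma_0^+V\Gamma_0^+). \tag{3.3}$$

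*The same holds for $\hat\alpha_2$ if also $D(\alpha,\alpha_0)>0$ for $\alpha\ne\alpha_0$.*

**Remark 3.** (i) Formula (3.4) of LTY contains a bias proportional to $h^2E[J\mathbb X^\top\ddot g(Z^o)]$. This expectation is zero by Lemma 5.1(iii). So (3.3) covers both their (3.4) and their (3.5), and the latter does not need $nh^4\to0$.

(ii) Put $\Xi=w_0X\,\dot g(Z^o)^\top\mathbb X$. The difference $J-\Xi$ is a matrix function of $Z^o$ times $\mathbb X$, so Lemma 5.1(iii) gives

$$J=\Xi-E(\Xi\mathbb X^\top|Z^o)\{E(\mathbb X\mathbb X^\top|Z^o)\}^{-1}\mathbb X .$$

If the $\varepsilon_tJ_t$ are serially uncorrelated and $E(\varepsilon^2|X)$ is a function of $Z^o$, it follows that

$$V=E\,\varepsilon^2\big[\Xi\Xi^\top-E(\Xi\mathbb X^\top|Z^o)\{E(\mathbb X\mathbb X^\top|Z^o)\}^{-1}E(\mathbb X\Xi^\top|Z^o)\big].$$

This is the matrix $\mathcal V_0$ of LTY. Theorem 3.2 needs neither restriction.

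## 4. Two Lemmas

The letters $C$ and $c$ denote positive constants, and $\|\cdot\|_p$ is the $L^p$ norm. Put

$$\gamma=\tfrac12-\tfrac1r,\qquad M=n^{1/(6r)},\qquad q=\lceil n^{1/(2r)}\rceil,\qquad s_\alpha=|\delta|+n^{-1/2},$$

so that $a=n^{-1/2}h^{\gamma-1}$. Since $d\ge2$, we have $r\ge7$, and (A7) gives

$$na^3=(nh^{3+6/r})^{-1/2}\to0,\qquad qa/h=na^3\,qh^{2/r}\to0,\qquad h^2=O(n^{-1/2})=O(a). \tag{4.1}$$

In particular $Ma=o(h)$. By (A2), $\max_{t\le n}N_t\le M$ with probability tending to one, and $E[N^k1\{N>M\}]\le CM^k/n$ for $k\le4$.

### 4.1. Classical tools

For independent centred $W_j$ with total variance $\sigma^2$, Bernstein's inequality gives $P(|\sum W_j|>x)\le2\exp\{-x^2/(2\sigma^2+2Bx/3)\}$ when $|W_j|\le B$. Rosenthal's inequality gives $\|\sum W_j\|_r\le C\{\sigma+(\sum\|W_j\|_r^r)^{1/r}\}$. For martingale differences, Burkholder's inequality gives $\|\sum W_j\|_r^2\le C\sum\|W_j\|_r^2$. See Hall and Heyde (1980) for the last two.

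Berbee's lemma (Rio (2017), Lemma 5.1) concerns a random vector $W$ and a $\sigma$-field $\mathcal F$. It constructs from them and an independent uniform variable a copy $W^*$ of $W$ that is independent of $\mathcal F$, with $P(W^*\ne W)$ equal to the $\beta$-coefficient of $\mathcal F$ and $\sigma(W)$.

Cut the sample into consecutive blocks of length $q$, the last possibly shorter. Let $\mathcal F_j$ be generated by the first $j$ blocks and $j$ auxiliary uniform variables. Replace block $j$ by an $\mathcal F_j$-measurable copy that is independent of $\mathcal F_{j-2}$. The resulting *coupled sample* $\{\xi_t^*\}$ equals the original one with probability $1-O(nq^{-b-1})\to1$. Its odd blocks are independent, and so are its even blocks.

Let $1/\nu=1/2-1/(4r)$. Davydov's inequality (Rio (2017), Chapter 1) states that $|\mathrm{Cov}\{\phi(\xi_0),\phi(\xi_k)\}|\le C\beta_{\rm mix}(k)^{1-2/\nu}\|\phi\|_\nu^2$. By (A5), a block sum of $\phi$ therefore has variance at most $Cq\|\phi\|_\nu^2$. For any event $\Omega$, Hölder's inequality gives

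$$\|N^41_\Omega\|_\nu\le CP(\Omega)^{\gamma+1/(12r)}. \tag{4.2}$$

Apply Rosenthal's inequality to the odd and even blocks, and note that $qn^{1/r}\le2n^{1/4}$. For centred $\phi$ and a sum over any set of blocks, this gives

$$\Big\|\sum\phi(\xi_t^*)\Big\|_r\le C\big(n^{1/2}\|\phi\|_\nu+n^{1/4}\|\phi\|_r\big). \tag{4.3}$$

### 4.2. Local averages lemma

For a continuous function $v$ on an interval, with scalar or matrix values, define

$$[v]=\sup_z|v(z)|+\sup_{z,z'}\frac{|v(z)-v(z')|}{|z-z'|/h+1/n}.$$

This is a norm, and $[v_1v_2]\le[v_1][v_2]$.

Let $\theta$ range over a bounded Euclidean set. A family $\varphi_\theta(\xi)$ is *admissible* if $|\varphi_\theta|\le CN^4$ and, on $\{N\le M\}$, it is $n^C$-Lipschitz in $\theta$. A *kernel family* $\kappa_\alpha(z,z')$ is bounded by $C$, vanishes for $|z-z'|>2h$, and is $C/h$-Lipschitz in $(z,z')$ and $n^C$-Lipschitz in $\alpha$. Both kinds of family may depend on $n$.

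**Lemma 4.1.** *Let $\varphi_\theta$ be admissible and let $\kappa_\alpha$ be a kernel family. The following hold uniformly in $\theta$, in $\alpha,\beta\in\mathbb B$, and in $v$, which may therefore depend on the data.*

(a) *Uniformly in $\tau\in[n^{-1/2},6h]$ and in intervals $I'\subset[-L-1,L+1]$ of length at most $\tau$,*
$$(P_n-P)\{\varphi_\theta w_\beta1_{I'}(Z)v(Z)\}=O_P(n^{-1/2}\tau^\gamma)\,[v].$$

(b) $(P_n-P)\{\varphi_\theta w_\alpha w_\beta v(Z)\}=O_P(a)\,[v]$.

(c) *The function $z\mapsto(P_n-P)\{h^{-1}\kappa_\alpha(z,Z)\varphi_\theta w_\beta\}$ has norm $O_P(a)$ on $|z|\le L+h$.*

**Proof.** (a) First let $v=1$, and let $\phi$ be the integrand multiplied by $1\{N\le M\}$. With probability tending to one, this truncation changes the left side by only $O(M^4/n)=o(n^{-1/2}\tau^\gamma)$.

Suppose a function is bounded by $CN^41\{N\le M\}$ and vanishes off an event of probability $O(\tau)$, as $\phi$ does. By (4.2) and Bernstein's inequality for the odd and even blocks, its centred average over the coupled sample exceeds $n^{-1/2}\tau^\gamma$ in absolute value with probability at most

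$$4\exp\big(-c\min\{\tau^{-1/(6r)},\ n^{1/2}\tau^\gamma/(qM^4)\}\big)\le4\exp(-cn^{1/(24r)}).$$

Here we used $\tau=O(n^{-1/4})$, $n^{1/2}\tau^\gamma\ge n^{1/4}$ and $qM^4\le2n^{1/6}$. The required bound therefore holds simultaneously for polynomially many such functions.

Take a net for $\theta,\alpha,\beta,\tau$ and the endpoints of $I'$, with mesh a large negative power of $n$. If $\phi'$ corresponds to the nearest net point, then $|\phi-\phi'|\le1/n+F$ with $F=CN^41\{N\le M\}1_\Omega$. Here $\Omega$ is the event that, at the net point, $\alpha^\top X$ or $\beta^\top X$ lies within $1/n$ of an endpoint of its interval. Thus $P(\Omega)=O(1/n)$, and

$$|(P_n-P)\phi|\le|(P_n-P)\phi'|+|(P_n-P)F|+O(M^4/n).$$

There are polynomially many $\phi'$ and $F$, so the case $v=1$ follows.

For general $v$, cut $I'$ into $n$ equal pieces and replace $v$ by its value at the midpoint of each. The error and the jumps of this step function are at most $7[v]/n$. By summation by parts, it is a combination of indicators of subintervals whose absolute coefficients sum to at most $8[v]$. Apply the case $v=1$ to these indicators. The approximation error contributes only $O_P(1/n)[v]$.

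(b) Cut $I$ into $O(1/h)$ intervals of length at most $h$, and add the bounds from (a).

(c) Apply (a), with $v=1$ and $\tau=6h$, to the admissible families

$$\kappa_\alpha(z,Z)\varphi_\theta\qquad\text{and}\qquad\frac{\kappa_\alpha(z,Z)-\kappa_\alpha(z',Z)}{|z-z'|/h+1/n}\,\varphi_\theta,\quad|z-z'|\le h.$$

Increments with $|z-z'|>h$ are controlled by the supremum. ∎

### 4.3. Increments lemma

**Lemma 4.2.** *The following hold uniformly in $\alpha\in\mathbb B_n$.*

(a) *Suppose $P\phi_\alpha=0$ and $|\phi_\alpha-\phi_{\alpha'}|\le F_n|\alpha-\alpha'|$ on $\mathbb B_n$, with $\|F_n\|_r\to0$. Then $P_n(\phi_\alpha-\phi_{\alpha_0})=o_P(s_\alpha^2)$.*

(b) *Let $G_\alpha$ be a $d\times d$ kernel family that is $C/h$-Lipschitz in $\alpha$. Suppose $G_\alpha(z,z)$ is $C$-Lipschitz in $(z,\alpha)$ for $|z|\le L-2h$. Put $\eta=w_0\varepsilon\mathbb X$ and*
$$U_n(\alpha)=\frac1{n^2h}\sum_{i,t=1}^n\eta_i^\top G_\alpha(\alpha^\top X_i,\alpha^\top X_t)\,\eta_t .$$
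*Then $U_n(\alpha)-U_n(\alpha_0)=o_P(s_\alpha^2)$.*

**Proof.** We begin with Kolmogorov's chaining argument. Suppose a continuous process on the cap $\mathbb B_n$ satisfies

$$\|V_n(\alpha)-V_n(\alpha')\|_r\le\epsilon_nn^{-1/2}|\alpha-\alpha'|,\qquad\epsilon_n\to0. \tag{4.4}$$

On the cap of radius $x$, link successive nets of mesh $2^{-k}x$, which have $O(2^{kd})$ points. Since $r>d$,

$$\Big\|\sup_{|\delta|\le x}|V_n(\alpha)-V_n(\alpha_0)|\Big\|_r\le C\epsilon_nn^{-1/2}x\sum_{k\ge0}2^{k(d/r-1)}\le C\epsilon_nn^{-1/2}x.$$

Taking $x=2^jn^{-1/2}$ and summing over dyadic shells bounds the $L^r$ norm of $\sup|V_n(\alpha)-V_n(\alpha_0)|/s_\alpha^2$ by $C\epsilon_n\sum_j2^{-j}$. So (4.4) implies $V_n(\alpha)-V_n(\alpha_0)=o_P(s_\alpha^2)$ uniformly. Part (a) now follows from (4.3).

For (b), let $H(\xi_i,\xi_t)$ be the difference between the $(i,t)$ summands at $\alpha$ and $\alpha'$. It has mean zero in each argument when the other is fixed. It vanishes unless $|\alpha^\top(X_i-X_t)|\le2h$ or $|\alpha'^\top(X_i-X_t)|\le2h$, and

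$$|H(\xi_i,\xi_t)|\le Ch^{-1}|\alpha-\alpha'|N_i^3N_t^3 .$$

*Pairs whose block numbers differ by at least two.* We use the coupled sample and take $i<t$; the other order is treated in the same way. Let $W_j$ be the sum of $H(\xi_i^*,\xi_t^*)$ over $t$ in block $j$ and $i$ in blocks $1,\dots,j-2$. Condition on $\xi_t^*$, which is independent of those blocks. By (4.2) and (4.3), the sum over $i$ has $L^r$ norm at most

$$Ch^{-1}|\alpha-\alpha'|(n^{1/2}h^\gamma+n^{1/4})\le Cna|\alpha-\alpha'|.$$

Hence $\|W_j\|_r\le Cqna|\alpha-\alpha'|$. Also $E(W_j|\mathcal F_{j-2})=0$. Burkholder's inequality, for odd and even $j$ separately, gives (4.4) for this part of $U_n$ with $\epsilon_n=Cq^{1/2}a/h\to0$.

*The remaining $O(nq)$ pairs.* We use the original sample and take $\alpha'=\alpha_0$. With probability tending to one, $|\alpha^\top X_t-Z_t^o|\le AaM\le h$ for all $t$. Then

$$|H(\xi_i,\xi_t)|\le Ch^{-1}|\delta|\,N_i^3N_t^3\,(h+1_{\Omega_{it}}),$$

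where $\Omega_{it}=\{|Z_i^o|\le L,\ |Z_i^o-Z_t^o|\le4h\}$ for $i\ne t$, and $\Omega_{tt}=\{L-3h\le|Z_t^o|\le L\}$. The case $i=t$ uses the hypothesis on $G_\alpha(z,z)$. By (A1), $P(\Omega_{it})=O(h)$, so $E\{N_i^3N_t^3(h+1_{\Omega_{it}})\}=O(h^{1/2})$ by the Cauchy–Schwarz inequality. These pairs therefore contribute

$$|\delta|\,O_P(qn^{-1}h^{-3/2})=|\delta|n^{-1/2}O_P(qa/h)=o_P(s_\alpha^2).\qquad∎$$

## 5. Proof of the Main Results

Fix a smooth function $\psi$ that equals $1$ on $I$ and is supported in a slightly larger compact interval on which (A4) holds. Put

$$\rho_\alpha=\psi(\alpha^\top X)\{Y-\varepsilon-\mathbb X^\top g_0(\alpha^\top X,\alpha)\},$$

so that $D(\alpha,\beta)=E(w_\alpha w_\beta\rho_\alpha^2)$.

**Lemma 5.1.** (i) *We have $E(w_\alpha\mathbb X\rho_\alpha|\alpha^\top X)=0$, $\rho_{\alpha_0}=0$ and $|\rho_\alpha-\rho_{\alpha'}|\le CN^2|\alpha-\alpha'|$. As $\alpha\to\alpha_0$, $w_0\nabla\rho_\alpha\to-J$ pointwise.*

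(ii) *$D$ is continuous, and $D(\alpha,\beta)=\delta^\top\Gamma_0\delta+o(|\delta|^2)$ as $\alpha,\beta\to\alpha_0$.*

(iii) *$\alpha_0^\top J=0$ and $E(J\mathbb X^\top|Z^o)=0$.*

**Proof.** Part (i) follows from the definition of $g_0$ and (A4). Part (ii) follows from (i) by dominated convergence, because $P(|\alpha^\top X|=L)=0$.

For (iii), $g_0(\lambda z,\lambda\alpha)=g_0(z,\alpha)$ for $\lambda>0$, and differentiating in $\lambda$ gives $\alpha_0^\top J=0$. Next, $E\{\rho_\alpha\mathbb X^\top v(\alpha^\top X)\}=0$ for every continuous $v$ supported in $I$. Divide by $|\delta|$ and let $\alpha\to\alpha_0$ along each tangent direction. This gives $E\{J\mathbb X^\top v(Z^o)\}=0$. ∎

### 5.1. Proof of Theorem 3.1

**Step 1. Linearising the smoother.** Let $p(x)=(\mathrm{Id},x\,\mathrm{Id})^\top$, a $2d\times d$ matrix. For $z\in I$, and with $p$ evaluated at $(Z-z)/h$, the local design matrix is $\hat\Phi(z)=P_n\{K_h(Z-z)w_\alpha\,p\mathbb X\mathbb X^\top p^\top\}$. Its mean is

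$$\Phi_\alpha(z)=\int K(x)1_I(z+hx)\,p(x)\Lambda(z+hx,\alpha)p(x)^\top dx .$$

The indicator equals one on all of $[0,1]$ or all of $[-1,0]$, so $\Phi_\alpha(z)$ is uniformly positive definite. By (B1), it is $C$-Lipschitz in $\alpha$ and $C/h$-Lipschitz in $z$. For $|z|\le L-h$ it is $C$-Lipschitz in $z$. Thus $[\Phi_\alpha^{-1}]=O(1)$. Lemma 4.1(c) gives $[\hat\Phi-\Phi_\alpha]=O_P(a)$, and the Neumann series gives $[\hat\Phi^{-1}-\Phi_\alpha^{-1}]=O_P(a)$.

For $|z-z'|\le h$, put

$$\omega_\alpha(z,z')=g_0(z',\alpha)-g_0(z,\alpha)-\frac{z'-z}h\{g_0(z+h,\alpha)-g_0(z,\alpha)\}.$$

By (A4), $\omega_\alpha$ is $O(h^2)$, is $Ch$-Lipschitz in $(z,z')$, and is $C$-Lipschitz in $\alpha$. On $\mathbb B_n$ its Lipschitz constant in $\alpha$ is $o(1)$, because $\partial_\alpha g_0$ is uniformly continuous.

The local fit reproduces linear functions. Hence the error $u=\hat g(\cdot,\alpha)-g_0(\cdot,\alpha)$ equals

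$$u(z)=(\mathrm{Id},0)\,\hat\Phi(z)^{-1}P_n\big\{K_h(Z-z)w_\alpha\,p\mathbb X\,\big(\varepsilon+\rho_\alpha+\mathbb X^\top\omega_\alpha(z,Z)\big)\big\}.$$

The first two of the three averages have mean zero. By Lemma 4.1(c) their norms are $O_P(a)$ and $O_P(as_\alpha)$, since $\mathbb X\rho_\alpha/s_\alpha$ is admissible. The third has a mean of norm $O(h^2)$ and, by the same lemma, a centred part of norm $O_P(ah^2)$. Therefore, on $I$ and uniformly in $\alpha\in\mathbb B$,

$$[u]=O_P(a),\qquad[u-\ell_\alpha-b_\alpha]=O_P(a^2+as_\alpha), \tag{5.1}$$

where

$$\begin{gathered}
k_\alpha(z,z')=(\mathrm{Id},0)\,\Phi_\alpha(z)^{-1}p\Big(\frac{z'-z}h\Big)K\Big(\frac{z'-z}h\Big),\\
\ell_\alpha(z)=\frac1hP_n\{k_\alpha(z,Z)w_\alpha\varepsilon\mathbb X\},\qquad b_\alpha(z)=\frac1h\int_Ik_\alpha(z,y)\Lambda(y,\alpha)\omega_\alpha(z,y)\,dy .
\end{gathered}$$

We extend $\Phi_\alpha$ outside $I$ by its endpoint values, so that $k_\alpha$ and $b_\alpha$ are defined for all real arguments.

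**Step 2. The global expansion.** Where $w_\alpha=1$, we have $e_\alpha=\varepsilon+\rho_\alpha-\mathbb X^\top u(Z)$. Hence

$$Q_n(\alpha,\beta)=P_n\Big\{w_\alpha w_\beta\big(\rho_\alpha^2+2\varepsilon\rho_\alpha-2\varepsilon\mathbb X^\top u+(\mathbb X^\top u)^2-2\rho_\alpha\mathbb X^\top u\big)\Big\}. \tag{5.2}$$

By Lemma 4.1(b) and (5.1), the first three terms are $D(\alpha,\beta)+O_P(as_\alpha^2)$, $O_P(as_\alpha)$ and $O_P(a^2)$. Taking absolute values shows that the last two are $O_P(a^2)$ and $O_P(as_\alpha)$. This proves (3.1).

**Step 3. Discarding cubic terms and edge effects.** From now on $\alpha,\beta\in\mathbb B_n$. Then $s=O(a)$, and $a^3=o(s^2)$ by (4.1). By Step 2 and Lemma 5.1(ii), the first term of (5.2) is $\delta^\top\Gamma_0\delta+o_P(s^2)$.

On $\{N\le M\}$, the weights $w_\alpha w_\beta$, $w_\alpha$ and $w_0$ agree unless $Z$ is within $Ms=o(h)$ of $\pm L$. This has two consequences.

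First, consider the last two terms of (5.2). By Lemma 4.1(b), replacing $P_n$ by $P$ costs $O_P(a^3)$. Deleting $w_\beta$ then costs

$$O_P(a^2)\,E(N^3|w_\alpha-w_\beta|)=O_P(a^2M^4s)=o_P(s^2),$$

because $a=o(n^{-1/3})$ and $M^4\le n^{2/21}$. By Lemma 5.1(i), what is left is $\int_Iu^\top\Lambda u\,dz$.

Second, let $\varphi$ be admissible with $E(\varphi|X)=0$, and let $[v]=O_P(a)$. Then we have the following rule.

> *Exchange rule.* In $P_n\{\text{weight}\cdot\varphi\,v(Z)\}$, the three weights may be exchanged for one another at a cost of $o_P(s^2)$.

Indeed, Lemma 4.1(a), applied on the two edge intervals, bounds the cost by $O_P\{an^{-1/2}(Ms)^\gamma\}$. Since $s\ge n^{-1/2}$ and $r\ge7$,

$$\frac{an^{-1/2}(Ms)^\gamma}{s^2}\le an^{1/2}(Mn^{-1/2})^\gamma=o\big(n^{\frac16-\frac{10}{21}\cdot\frac5{14}}\big)=o(1).$$

Apply the rule to the second term of (5.2), with $\varphi=\varepsilon\rho_\alpha/s_\alpha$ and $v=s_\alpha$, and to the third, with $v=u$. We obtain

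$$Q_n(\alpha,\beta)=\delta^\top\Gamma_0\delta+2P_n(w_0\varepsilon\rho_\alpha)+\int_Iu^\top\Lambda u\,dz-2P_n\{w_\alpha\varepsilon\mathbb X^\top u(Z)\}+o_P(s^2). \tag{5.3}$$

By (5.1) and Lemma 4.1(b), replacing $u$ here by $\ell_\alpha+b_\alpha$ costs only $O_P(a^3)$.

**Step 4. The remaining forms.** After this replacement, the two terms containing $u$ add up to

$$\int_Ib_\alpha^\top\Lambda b_\alpha\,dz+2P_n\{w_\alpha\varepsilon\mathbb X^\top\tilde b_\alpha(Z)\}+\frac1{n^2h}\sum_{i,t}(w_\alpha\varepsilon\mathbb X)_i^\top G_\alpha(Z_i,Z_t)(w_\alpha\varepsilon\mathbb X)_t, \tag{5.4}$$

where

$$\begin{aligned}
\tilde b_\alpha(z)&=\frac1h\int_Ik_\alpha(y,z)^\top\Lambda(y,\alpha)b_\alpha(y)\,dy-b_\alpha(z),\\
G_\alpha(z,z')&=\frac1h\int_Ik_\alpha(y,z)^\top\Lambda(y,\alpha)k_\alpha(y,z')\,dy-k_\alpha(z,z')-k_\alpha(z',z)^\top .
\end{aligned}$$

By the bounds in Step 1, $b_\alpha$ and $\tilde b_\alpha$ are $O(h^2)$, $Ch$-Lipschitz in $z$, and $o(1)$-Lipschitz in $\alpha$. The same bounds show that $G_\alpha$ satisfies the hypotheses of Lemma 4.2(b). To check the diagonal, substitute $y=z-hx$. For $|z|\le L-2h$, $G_\alpha(z,z)$ then depends on $(z,\alpha)$ only through the values of $\Lambda$ and $\Phi_\alpha$ at the points $z-hx\in[-L+h,L-h]$, where both are $C$-Lipschitz.

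The exchange rule replaces $w_\alpha$ by $w_0$ in the linear term of (5.4). It does so in the double sum too. Indeed $G_\alpha(z,z')^\top=G_\alpha(z',z)$, so the change in that sum is

$$P_n\{(w_\alpha-w_0)\varepsilon\mathbb X^\top v(Z)\},\qquad v(z)=h^{-1}P_n\{G_\alpha(z,Z)(w_\alpha+w_0)\varepsilon\mathbb X\},$$

and $[v]=O_P(a)$ by Lemma 4.1(c). Thus (5.3) becomes

$$Q_n(\alpha,\beta)=\delta^\top\Gamma_0\delta-2\delta^\top P_n(\varepsilon J)+\int_Ib_\alpha^\top\Lambda b_\alpha\,dz+2P_n\phi_\alpha+U_n(\alpha)+o_P(s^2),$$

with $\phi_\alpha=w_0\varepsilon\{\rho_\alpha+\delta^\top J+\mathbb X^\top\tilde b_\alpha(\alpha^\top X)\}$.

It remains to compare the last three explicit terms with their values at $\alpha_0$. The integral changes by $o(h^2|\delta|)=o(s^2)$. The Lipschitz constant of $\phi_\alpha$ on $\mathbb B_n$ is at most $CN^3$ and, by Lemma 5.1(i), tends to zero pointwise. It therefore tends to zero in $L^r$, and Lemma 4.2(a) applies to $P_n\phi_\alpha$. Lemma 4.2(b) applies to $U_n$. This proves (3.2). ∎

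### 5.2. Proof of Theorem 3.2

Put $S_n=P_n(\varepsilon J)$. A centred stationary sequence with finite fourth moment and $\sum\beta_{\rm mix}(k)^{1/2}<\infty$ obeys the central limit theorem with its long-run covariance (Ibragimov (1962)). Hence $\sqrt nS_n\xrightarrow{D}\mathcal N(0,V)$.

Let $\alpha^*$ be the unit vector along $\alpha_0+\Gamma_0^+S_n$. By (B2) and Lemma 5.1(iii), the range of $\Gamma_0$ is the orthogonal complement of $\alpha_0$, and it contains $S_n$. So $\alpha^*=\alpha_0+\Gamma_0^+S_n+O_P(1/n)$, and it suffices to show that each estimator is $\alpha^*+o_P(n^{-1/2})$.

Completing the square in (3.2) gives, on $\mathbb B_n\times\mathbb B_n$,

$$Q_n(\alpha,\beta)=C_n+(\alpha-\alpha^*)^\top\Gamma_0(\alpha-\alpha^*)+o_P\big(|\alpha-\alpha^*|^2+|\beta-\alpha^*|^2+1/n\big), \tag{5.5}$$

with $C_n$ free of $\alpha$ and $\beta$. The chord $\alpha-\alpha^*$ is orthogonal to $\alpha+\alpha^*$, which tends to $2\alpha_0$. The quadratic form is therefore at least $c|\alpha-\alpha^*|^2$.

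For $\hat\alpha_1$, put $T_n(\alpha)=Q_n(\alpha,\alpha)-Q_n(\alpha^*,\alpha^*)$. For $\hat\alpha_2$, put $T_n(\alpha)=\Delta_n(\alpha,\alpha^*)$. We claim that in both cases

$$T_n(\alpha)\ge c|\alpha-\alpha^*|^2-o_P(1/n)\qquad\text{uniformly on }\mathbb B. \tag{5.6}$$

On $\mathbb B_n$ this follows from (5.5), with $c$ independent of $A$. For the rest of $\mathbb B$, Lemma 5.1(ii), (B2) and compactness give $D(\alpha,\alpha)\ge c|\delta|^2$. Under the extra condition for $\hat\alpha_2$, they also give $D(\alpha,\beta)\ge c|\delta|^2$ for all $\alpha\in\mathbb B$ and all $\beta$ near $\alpha_0$. So (3.1) yields

$$T_n(\alpha)\ge c|\delta|^2-O_P(a|\delta|+a^2).$$

If $A$ is large, this exceeds $c|\delta|^2/2\ge c|\alpha-\alpha^*|^2/8$ outside $\mathbb B_n$, with probability as close to one as we wish. This proves (5.6).

In the first case, $T_n(\hat\alpha_1)\le o_P(1/n)$ by definition. In the second, the antisymmetry of $\Delta_n$ and (5.6) give

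$$T_n(\hat\alpha_2)\le\sup_\beta\Delta_n(\hat\alpha_2,\beta)\le\sup_\beta\Delta_n(\alpha^*,\beta)+o_P(1/n)=-\inf_\beta T_n(\beta)+o_P(1/n)\le o_P(1/n).$$

In either case (5.6) shows that the estimator is $\alpha^*+o_P(n^{-1/2})$. ∎

## Appendix. A counterexample to the uncorrected statement

Let $d=2$ and $\alpha_0=(1,1)^\top/\sqrt2$. Take $\mathbb B=\{|\alpha|=1:\alpha_1\ge0,\ |\alpha_2|\ge1/2\}$, the closure of the parameter set of LTY with $\epsilon_0=1/2$. Let the variables $X_t\sim\mathcal N(0,\mathrm{diag}(1,2))$ and $\varepsilon_t\sim\mathcal N(0,1)$ all be independent, and put

$$Y_t=X_{t,1}(\alpha_0^\top X_t)^2+\varepsilon_t,\qquad h=n^{-1/4}.$$

Use the Epanechnikov kernel.

Write $X=Z\mu_\alpha+W\alpha^\perp$, where $\mu_\alpha$ is a fixed vector, $\alpha^\perp=(\alpha_2,-\alpha_1)^\top$, and $W$ is a nondegenerate centred normal variable independent of $Z$. Given $Z$, the components of $\mathbb X$ span the affine functions of $W$. It follows that $\Lambda$ is smooth and positive definite, and that $g_0$ is a polynomial in $z$ with coefficients smooth in $\alpha$. All the hypotheses of LTY's Theorem 3.2 hold. In their notation one may take $\varrho=6$, $r=7$, $a=18$, $s_n=\lceil n^{1/4}\rceil$ and $b$ large.

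Our additional conditions hold too. For $\alpha\ne\alpha_0$ the regression function is a cubic in $W$ with leading coefficient $\alpha_2(\alpha_0^\top\alpha^\perp)^2\ne0$, so $D(\alpha,\alpha)\ge D(\alpha,\alpha_0)>0$. By Remark 3(ii), $J$ is a nonzero multiple of $w_0Z^o(W^2-EW^2)\alpha_0^\perp$, so $\Gamma_0$ has rank one.

By (2.1), (3.1) and Lemma 4.1(b), $R_n$ converges uniformly in probability to the continuous function

$$R(\alpha)=P(|\alpha^\top X|\le L)+D(\alpha,\alpha).$$

The variance of $\alpha^\top X$ is $1+\alpha_2^2$, so the first term has a nonzero derivative along the circle at $\alpha_0$. The second term is $O(|\delta|^2)$. Hence $\alpha_0$ does not minimise $R$. With probability tending to one, the minimiser of $R_n$ lies outside a fixed neighbourhood of $\alpha_0$, so it is inconsistent.

Finally, replace the regression function by $(\alpha_0^\top X)^3$. The printed hypotheses still hold, but $\Xi$ is now affine in $W$ given $Z^o$. Thus $J=0$ and $\Gamma_0=0$, which shows that the rank condition in (B2) does not follow from those hypotheses.
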